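# Damped Anderson Mixing for Reinforcement Learning: Gain, Stability Threshold, and Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson mixing is used to speed up Bellman iterations. Sun et al. (2021) attribute its success to a gain $\theta_k\le1$ that multiplies the sup-norm contraction factor. In this paper, we determine how far such a guarantee can go. With $n$ state-action pairs, the best possible bound on the gain is $(1+\sqrt n)/2$, even for its long-run geometric mean. Policy evaluation with Anderson mixing converges whenever $\gamma<2/(1+\sqrt n)$. For every larger discount factor and every depth $m<n$, we construct an $n$-state Markov chain on which the undamped method diverges geometrically. For odd depths, the same threshold is exact under every damping. The examples persist under small stable regularization. Divergence also occurs from the usual start $Q^{(0)}=0$, and at depth one it occurs on a set of two-state problems of positive Lebesgue measure.

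## 1 Introduction

Many algorithms in reinforcement learning (RL) iterate a Bellman operator, which is slow when the discount factor $\gamma$ is near one. Anderson mixing [1, 2] combines several recent iterates with least-squares weights, and it has been applied to value iteration [3] and deep RL [4]. Sun et al. [5] adapt the analysis of Evans et al. [6] to the smooth MellowMax operator [7] and add the regularizer of Fu, Zhang and Boyd [8]. Their Theorem 2 bounds the new residual by $\theta_k$ times the usual contraction bound, plus quadratic terms, and they infer acceleration from $\theta_k\le1$. However, their gain is measured in the sup norm, while the weights minimize the Euclidean norm. The inequality $\theta_k\le1$ therefore does not follow.

Several works study when Anderson mixing converges. Toth and Kelley [9] prove convergence for affine maps that contract in the least-squares norm. For such maps, Lerman and Zhang [10] bound the rate by the numerical radius and show that mixing can be slower than plain iteration. De Sterck and He [11] point out that the guarantee of [9] leaves out convergent linear iterations of norm above one. Known failures include the nonlinear four-cycle of Mai and Johansson [12] and the divergent maps of Quartz, Liu and De Sterck [13], who find the sharp Lipschitz thresholds for Hilbert-space contractions. By [9], nonlinearity is essential to those examples. For Markov decision processes (MDPs), the lower bounds of [14, 15] limit the speed of first-order methods but do not show that Anderson mixing diverges.

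In this paper, we show that the mismatch of norms alone causes divergence in exact, tabular policy evaluation, and we locate the discount factor at which this begins. The convergent side extends the numerical-radius bound of [10]. Our main contribution is the divergent side: explicit orbits that reach the threshold, and an invariant-curve argument that gives divergence with positive probability. To our knowledge, these are the first proofs that Anderson mixing can diverge on an MDP.

## 2 Gain and Convergence Analysis

We first recall the method and then prove a corrected convergence guarantee.

**Background.** Consider an MDP with $n$ state-action pairs and Bellman operator
$$\mathcal TQ(s,a)=R(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\,\frac1\omega\log\Big(\frac1{|\mathcal A|}\sum_{a'}e^{\omega Q(s',a')}\Big).$$
It is a $\gamma$-contraction in $\|\cdot\|_\infty$, is smooth with bounded second derivative, and has a unique fixed point $Q^*$ [5, 7]. A *chain* is an MDP with one action. On a chain, MellowMax and max coincide, and $\mathcal TQ=R+\gamma PQ$ with $P$ stochastic. We write $\|\cdot\|$ for the Euclidean norm.

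### 2.1 Damped Anderson Mixing

Fix a depth $m\ge1$, a damping $\beta\in(0,1]$ and a regularization $\eta\ge0$, and put $\lambda=1-\beta$. Let $e_k=\mathcal TQ^{(k)}-Q^{(k)}$. Let the columns of $\Delta_k$ and $H_k$ be the last $m$ consecutive differences of the iterates and of the residuals. The method of [5] is
$$\begin{gathered}\tau^{(k)}\in\arg\min_\tau\ \|e_k-H_k\tau\|^2+\eta\big(\|\Delta_k\|_F^2+\|H_k\|_F^2\big)\|\tau\|^2,\\ x_k=e_k-H_k\tau^{(k)},\qquad Q^{(k+1)}=Q^{(k)}-\Delta_k\tau^{(k)}+\beta x_k.\end{gathered}\tag{1}$$
The *gain* is $\theta_k=\|x_k\|_\infty/\|e_k\|_\infty$. For $\eta=0$, the mixed residual $x_k$ is the point of least norm in the affine hull of $e_{k-m},\dots,e_k$. On a chain,
$$e_{k+1}=Mx_k,\qquad M=\lambda I+\beta\gamma P.\tag{2}$$

A *run* starts from any window $Q^{(0)},\dots,Q^{(m)}$. The *cold start* takes $Q^{(0)}=0$ and uses depth $\min(k,m)$ at step $k$. A run *diverges* if $\|e_k\|\ge cr^k$ for some $c>0$ and $r>1$.

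### 2.2 Convergence Below the Threshold

Define
$$\Theta_n=\frac{1+\sqrt n}2,\qquad \gamma_n=\frac1{\Theta_n},\qquad q=1-\beta+\beta\gamma\Theta_n,$$
so that $q<1$ exactly when $\gamma<\gamma_n$.

**Theorem 1.** *For all $m$, $\beta$ and $\eta$, the following hold.*

*(a) Every step satisfies $\theta_k\le\Theta_n$.*

*(b) For every chain there is $C$ such that every run satisfies $\|e_k\|\le Cq^{k-m}\|e_m\|$ for $k\ge m$.*

*(c) Let $\gamma<\gamma_n$, and assume that $\eta>0$ or that the coefficients obey a fixed bound. On every MDP, runs that start close enough to $Q^*$ satisfy $\|e_k\|=O(q^k)$.*

The proof is in Appendix A. Theorem 1 has the form of the guarantee in [5], but its extra factor exceeds one and grows with $n$. We next show that this loss is real.

## 3 Instability Analysis and Our Counterexamples

### 3.1 Divergence Above the Threshold

**Theorem 2.** *Let $n\ge m+1$ and $\gamma_n<\gamma<1$, and assume that $\beta=1$ or $m$ is odd. There is $\eta_0>0$ such that, for every $\eta\in[0,\eta_0]$, some $n$-state chain with positive transition probabilities has a divergent run.*

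For these $n,m,\beta$ and $\eta=0$, Theorems 1 and 2 give an exact criterion:
$$\text{all runs on all $n$-state chains are bounded}\iff\gamma\le\frac2{1+\sqrt n}.$$
The threshold involves neither the depth nor the damping. The condition $n\ge m+1$ is already needed for the closed-form weights in [5] to exist. At $\gamma=0.99$, a chain with $m+1$ states suffices.

On a chain, (1) is invariant under scaling about $Q^*$, so divergent runs start arbitrarily close to $Q^*$. Moreover, (2) with $\beta=1$ gives $\|e_{k+1}\|_\infty\le\gamma\theta_k\|e_k\|_\infty$. A divergent run therefore has
$$\liminf_{k\to\infty}(\theta_m\cdots\theta_{m+k-1})^{1/k}>1/\gamma.$$
Letting $\gamma\downarrow\gamma_n$ shows that Theorem 1(a) is sharp at every depth $m<n$, even on average.

In the remaining case we obtain divergence without the optimal number of states.

**Proposition 1.** *Let $m$ be even, $\beta<1$ and $\eta=0$. For every $\gamma\in(0,1)$, some chain has a divergent run.*

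Hence no choice of depth, damping and positive discount makes the unregularized method converge on all MDPs. Both results are proved in Appendix B.

### 3.2 Divergence from a Cold Start

The runs above use specially chosen windows. For $\gamma$ near one, this is unnecessary.

**Theorem 3.** *Let $\eta=0$, and assume that $\beta>1/2$ or $m$ is odd. There is $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$, the cold start diverges on some chain.*

One might still hope that such examples form a null set. They do not.

**Theorem 4.** *Let $m=1$, $\eta=0$ and $\beta>3/4$. In the five-dimensional space of two-state chains $(P,R,\gamma)$, the cold start diverges on a set of positive Lebesgue measure.*

The proofs are in Appendices C and D. In Theorem 4, the directions of the mixed residuals follow an area-preserving map. Two invariant curves trap them in a region where the residual grows on average.

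## 4 Example

The following instance can be checked by hand. Take $m=1$, $\beta=1$, $\eta=0$ and
$$P=\begin{pmatrix}0.9&0.1\\0.55&0.45\end{pmatrix},\qquad R=\begin{pmatrix}4\\3\end{pmatrix},\qquad\gamma=\frac{60}{61}.$$
The cold start gives $e_0=(4,3)$ and $e_1=(234,213)/61$. The point of least norm on the line through them is $x_1=(4.5,1.5)$. Thus $\theta_1=61/52>1$, and
$$e_2=\gamma Px_1=\tfrac{63}{61}\,e_0.$$
The difference $e_2-e_1=(18,-24)/61$ is orthogonal to $e_2$. Hence $x_2=e_2$ and the pattern repeats, giving $e_{2j}=(63/61)^je_0$. Plain value iteration converges on this chain.

## 5 Discussion and Conclusion

Three questions remain open. We do not know the exact threshold for even depth with $\beta<1$. We prove divergence on a set of positive measure only at depth one. Our $\eta_0$ is small and not explicit, so Theorem 2 says nothing about the value $\eta=0.1$ used in the experiments of [5].

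The theoretical conclusion is that smoothness and sup-norm contraction, the two properties that motivate MellowMax in [5], do not ensure convergence of Anderson mixing. The norm in the least-squares problem matters. On an irreducible chain, weighting it by the stationary distribution makes $\gamma P$ a contraction, and [9] applies. With uniform weights, the guarantee ends at $\gamma=2/(1+\sqrt n)$.

## A Proof: Convergence Below the Threshold

**Proof of Theorem 1(a).** From (1), $x_k=C_ke_k$ with $C_k=I-H_k(H_k^TH_k+\nu_kI)^\dagger H_k^T$ and $\nu_k\ge0$. This matrix is symmetric and $0\preceq C_k\preceq I$. Hence
$$\|x_k\|_\infty\le\tfrac12\|e_k\|_\infty+\tfrac12\|(2C_k-I)e_k\|\le\Theta_n\|e_k\|_\infty.\qquad\square$$

**Proof of Theorem 1(b).** We use the following elementary fact.

(F) The largest eigenvalue of $ab^T+ba^T$ is $\langle a,b\rangle+\|a\|\|b\|$, with eigenvector $a/\|a\|+b/\|b\|$.

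Applied to $\mathbf 1$ and a coordinate vector, (F) gives $\|f\|_1\|f\|_\infty\le\Theta_n\|f\|^2$ for $f\in\mathbb C^n$. So if $M=\lambda I+\beta J$ with $\|J\|_\infty\le\gamma$, then $|f^*Mf|\le q\|f\|^2$.

The next estimate is a version of [10, Theorem 5.1] that allows regularization and $\|M\|>1$. Let $y_k=C_kMy_{k-1}$ for $1\le k\le K$, with any symmetric $0\preceq C_k\preceq I$. Assume $y_K\ne0$ and put $\hat y_k=y_k/\|y_k\|$. Since $\|y_k\|^2\le\langle y_k,My_{k-1}\rangle$, we have $\|y_k\|/\|y_{k-1}\|\le\langle\hat y_k,M\hat y_{k-1}\rangle$. With $f(t)=\sum_{k=0}^K\hat y_ke^{\mathrm ikt}$,
$$\sum_{k=1}^K\langle\hat y_k,M\hat y_{k-1}\rangle=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm it}f(t)^*Mf(t)\,dt\le q(K+1).$$
The AM–GM inequality gives $\|y_K\|\le3q^K\|y_0\|$. Consequently,
$$\|MC_K\cdots MC_1\|\le Cq^K,\qquad C=\max(1,3\|M\|/q).\tag{A1}$$
Part (b) follows from (2). $\square$

**Proof of Theorem 1(c).** Take $J=\mathcal T'(Q^*)$, so that $\|J\|_\infty\le\gamma$. Put $\varphi_k=e_k-(J-I)(Q^{(k)}-Q^*)$. Substitution in (1) gives
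$$e_{k+1}=MC_ke_k+\varphi_{k+1}-\varphi_k+\sum_{i=0}^{m-1}\tau_i^{(k)}(\varphi_{k-i}-\varphi_{k-i-1}).$$
Let $E_k$ be the largest residual norm in the window. By contraction, the iterates in the window are within $O(E_k)$ of $Q^*$. Also $\|\tau^{(k)}\|\|\Delta_k\|_F=O(E_k)$. This is clear for bounded coefficients, and for $\eta>0$ it follows by comparing the objective with its value at $\tau=0$.

Thus $\|Q^{(k+1)}-Q^*\|=O(E_k)$. Within the window, $\|\varphi_j-\varphi_{j-1}\|=O(E_k)\|Q^{(j)}-Q^{(j-1)}\|$. Hence $e_{k+1}=MC_ke_k+O(E_k^2)$.

Put $\delta=E_m$. If $\|e_j\|\le2C\delta q^{j-m}$ for all $j<k$, then (A1) yields
$$\|e_k\|\le C\delta q^{k-m}+\sum_{j=m}^{k-1}q^{k-1-j}\,O(\delta^2q^{2j})=\big(C\delta+O(\delta^2)\big)q^{k-m}.$$
For small $\delta$ this closes the induction. $\square$

## B Proof: Divergence Above the Threshold

For $\eta=0$, recursion (2) makes sense for any matrix $M$, and it is preserved by scaled isometries. Let $M$ be invertible on a Euclidean space $\mathcal V$ of dimension $m+1$. Call $(x_k)$ an *orbit* of $M$ if any $m+1$ consecutive terms are linearly independent and
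$$\langle x_k,Mx_{k-j}\rangle=\|x_k\|^2\qquad(1\le j\le m+1).\tag{B1}$$
Then $e_k=Mx_{k-1}$ is the residual sequence of a run. Indeed, $e_{k-m},\dots,e_k$ affinely span the hyperplane $\{y:\langle x_k,y\rangle=\|x_k\|^2\}$, whose point of least norm is $x_k$.

**Lemma 1.** *Let $x_0,\dots,x_m$ be a basis of $\mathcal V$ and let $\rho>1$. Define $M$ by*
$$\langle x_i,Mx_j\rangle=\begin{cases}\|x_i\|^2,&j<i,\\ \rho\|x_i\|^2,&j\ge i.\end{cases}\tag{B2}$$

*(a) The extension $x_{k+m+1}=\rho x_k$, $k\in\mathbb Z$, is an orbit of $M$.*

*(b) Let $M_*$ satisfy $(M_*+M_*^T)u=2u$ with $\|u\|=1$. Let $v_1,\dots,v_m$ be a basis of $(M_*^Tu)^\perp$ with $\langle v_i,M_*v_j\rangle=\sigma(\delta_{ij}-\delta_{i,j+1})$. Suppose that, as $\epsilon\downarrow0$,*
$$x_0\to u,\qquad(x_i-x_{i-1})/\epsilon\to v_i,\qquad(\rho-1)/\epsilon^2\to\sigma.$$
*Then $M\to M_*$.*

*Proof.* Put $d_j=x_j-x_{j-1}$ for $1\le j\le m$. Then $\langle x_i,Md_j\rangle=(\rho-1)\|x_j\|^2\delta_{ij}$ for $0\le i\le m$. Together with $\langle x_0,Mx_0\rangle\neq0$, this shows that $M$ is invertible. Equation (B1) restates (B2), which proves (a).

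For (b), we have
$$\langle x_0,Mx_0\rangle\to1,\qquad\langle x_0,Md_j\rangle=0,\qquad\epsilon^{-2}\langle d_i,Md_j\rangle\to\sigma(\delta_{ij}-\delta_{i,j+1}),$$
$$\epsilon^{-1}\langle d_i,Mx_0\rangle=\epsilon^{-1}\big(\|x_i\|^2-\|x_{i-1}\|^2\big)+O(\epsilon)\to2\langle v_i,u\rangle.$$
The limits are the values of $\langle\cdot,M_*\cdot\rangle$ on the basis $u,v_1,\dots,v_m$. $\square$

**Proof of Theorem 2.**

*Step 1: the limiting matrix.* Let $g$ range over a compact interval in $(\gamma_n,1)$ with $\gamma$ in its interior. Since $1<2/g-1<\sqrt n$, there is a unique $\pi=\pi(g)$ on the open segment from $\mathbf 1/n$ to the first coordinate vector with $\sqrt n\|\pi\|=2/g-1$. Set
$$M_*=\lambda I+\beta g\,\mathbf 1\pi^T.$$
By (F), the unit bisector $u$ of $\mathbf 1$ and $\pi$ satisfies $(M_*+M_*^T)u=2u$.

The plane $\Pi=\operatorname{span}(\mathbf 1,\pi)$ does not depend on $g$. The matrix $M_*$ preserves it and equals $\lambda I$ on $\Pi^\perp$. Fix $\mathcal V\supseteq\Pi$ of dimension $m+1$. In Steps 2 and 3 we construct matrices $M$ on $\mathcal V$ with growing orbits. They are continuous in $g$ and tend to $M_*$ uniformly as $\epsilon\downarrow0$. We extend them by $\lambda I$ on $\mathcal V^\perp$.

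*Step 2: $\beta=1$.* Here $M_*$ vanishes on $(M_*^Tu)^\perp=\pi^\perp$. Choose a basis $v_i$ of $\mathcal V\cap\pi^\perp$ continuously in $g$. Apply Lemma 1 with $x_i=u+\epsilon(v_1+\dots+v_i)$, $\rho=1+\epsilon^3$ and $\sigma=0$.

*Step 3: $\beta<1$ and $m=2L+1$.* Put $p=m+2$, and let $\phi_0<\dots<\phi_{p-1}$ be the arguments of the $p$th roots of $-1$, taken between zero and a full turn. Define
$$c_l=\frac1p\Big(\frac1{1-\cos\phi_0}-\frac1{1-\cos\phi_l}\Big).$$
Then $c_0=c_{p-1}=0$, and the other $c_l$ are positive. We claim that
$$j=\frac p2+(-1)^jc_{L+1}+2\sum_{l=1}^Lc_l\cos j\phi_l\qquad(1\le j\le m+1).\tag{B3}$$
To see this, let $h_j=\sum_{l=0}^{p-1}\cos j\phi_l/(1-\cos\phi_l)$. For $1\le j\le p-1$, its second difference is $-2\sum_l\cos j\phi_l=0$. Also $h_0-h_1=p$ and $h_p=-h_0$, so $h_j=p(p/2-j)$. Thus $\sum_lc_l\cos j\phi_l=j-p/2$, and pairing conjugate roots gives (B3).

Choose a nonzero $v\in\Pi$ with $\langle u,M_*v\rangle=0$. Then $\langle v,M_*u\rangle=2\langle u,v\rangle$. Since $\det(M_*|_\Pi)=\lambda(\lambda+\beta g)>0$, we have $\langle v,M_*v\rangle>0$. Scale $v$ so that this value is $c_{L+1}$.

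Identify $\mathcal V$ with $\Pi\oplus\mathbb C^L$. With $s=(-1)^k$, $r=1+\epsilon^2$ and $w_l=2c_l/\lambda$, set
$$x_k=r^k\Big(u+\epsilon sv,\ \big(\epsilon\sqrt{w_l}\,(1+s\zeta_l)e^{\mathrm ik\phi_l}\big)_{l=1}^L\Big).$$
Write $\|x_k\|^2=r^{2k}N_s$, so that $N_s=1+2\epsilon s\langle u,v\rangle+O(\epsilon^2)$. Let $M$ multiply the $l$th complex coordinate by $\lambda_l$, and define it on $\Pi$ by
$$\langle u+\epsilon sv,Mu\rangle=N_s+\epsilon^2(a_0+sa_1)\quad(s=\pm1),\qquad\langle u,Mv\rangle=\epsilon a_2,\qquad\langle v,Mv\rangle=b.$$
The unknowns $a_0,a_1,a_2,b\in\mathbb R$ and $\lambda_l,\zeta_l\in\mathbb C$ make up $2(m+1)$ real numbers. Condition (B1) becomes the $2(m+1)$ equations
$$a_0+sa_1+(-1)^j(sa_2+b)+\sum_lw_l\operatorname{Re}\Big[\lambda_le^{-\mathrm ij\phi_l}(1+s\bar\zeta_l)\big(1+s(-1)^j\zeta_l\big)\Big]=\frac{r^j-1}{\epsilon^2}N_s.$$
These are smooth at $\epsilon=0$, where the right side equals $j$. By (B3), they are solved there by
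$$a_0=p/2,\qquad b=c_{L+1},\qquad\lambda_l=\lambda,\qquad a_1=a_2=\zeta_l=0.$$

We check that the Jacobian at this solution is invertible, using the Vandermonde property:

(V) The sequences $1$, $(-1)^j$ and $e^{\pm\mathrm ij\phi_l}$, $1\le l\le L$, are linearly independent on any $m+1$ consecutive integers.

Denote a kernel vector by dots. The part of the linearization that is even in $s$ reads
$$\dot a_0+(-1)^j\dot b+\sum_lw_l\operatorname{Re}(\dot\lambda_le^{-\mathrm ij\phi_l})=0,$$
so these variations vanish by (V). The part that is odd in $s$ reads
$$\dot a_1+\dot a_2+2\lambda\sum_lw_l\operatorname{Re}\dot\zeta_l\cos j\phi_l=0\qquad(j\text{ even}),$$
$$\dot a_1-\dot a_2-2\lambda\sum_lw_l\operatorname{Im}\dot\zeta_l\sin j\phi_l=0\qquad(j\text{ odd}).$$
The map $j\mapsto p-j$ exchanges parities, negates $\cos j\phi_l$ and preserves $\sin j\phi_l$. Both identities therefore extend to all $1\le j\le m+1$, with the constant in the first multiplied by $(-1)^j$. By (V), the kernel is trivial.

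The implicit function theorem now solves (B1) for small $\epsilon$. The defining relations give $M\to M_*$, so $M$ is invertible. After rescaling coordinates, (V) also shows that $m+1$ consecutive $x_k$ are independent for small $\epsilon$. Only two windows need this check, because a shift by two steps is a scaled isometry.

*Step 4: regularization.* Fix a small $\epsilon$. In both constructions, a shift by one period ($m+1$ steps or two steps) is a scaled isometry that commutes with $M$. Over one period, (B1) is a square system with invertible Jacobian. In Step 2 it is the linear system (B2) for the entries of $M$.

For nearby values of the unknowns, put $e_k=Mx_{k-1}$ and $Q^{(k)}=\beta(M-I)^{-1}e_k$. Let $\hat x_k(\eta)$ be the mixed residual that (1) computes from these data. It respects the shift symmetry, and it is smooth near $\eta=0$ because $H_k$ has full column rank. Set $x_k'=x_k-\hat x_k(\eta)+\hat x_k(0)$ and consider
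$$\langle x'_k,Mx_{k-j}\rangle=\|x'_k\|^2\qquad(1\le j\le m+1).$$
At $\eta=0$ this is (B1). By the implicit function theorem it has a nearby solution for small $\eta$, continuously in $g$. As after (B1), this forces $x'_k=\hat x_k(0)$, that is, $x_k=\hat x_k(\eta)$. We have obtained a divergent regularized run.

*Step 5: stochasticity.* The matrix $M_*$ has the simple eigenvalue $\lambda+\beta g$ with eigenvector $\mathbf 1$. Hence $M$ has a nearby real eigenvalue, continuous in $g$. By the intermediate value theorem, it equals $\lambda+\beta\gamma$ for some $g$. Let $U$ be a rotation near $I$ that sends its eigenvector to a multiple of $\mathbf 1$, and set
$$P=(UMU^T-\lambda I)/(\beta\gamma).$$
Then $P\mathbf 1=\mathbf 1$. Since $P$ is close to $(g/\gamma)\mathbf 1\pi^T$, its entries are positive. The rotated run diverges on the chain $(P,0,\gamma)$. $\square$

The next lemma realizes any matrix of small spectral radius inside a chain. It uses duplicate states to adjust the least-squares weights, in the spirit of Baird's example [16].

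**Lemma 2.** *Suppose that all eigenvalues of a real matrix $M$ satisfy $|z-\lambda|<\beta\gamma$. Then there are a stochastic matrix $P$ and a scaled isometric embedding $E$ with $(\lambda I+\beta\gamma P)E=EM$.*

*Proof.* Put $T=(M-\lambda I)/(\beta\gamma)$ and choose $J\ge1$ with $\|T^J\|_\infty\le1$. Let $E_0$ stack the rows of $\pm T^j$ for $0\le j<J$. For large $c$, write $cI-E_0^TE_0=W^TW$. Form $E$ by appending $K^2$ copies of $W/K$ to $E_0$, where $K$ is an integer with $\|WT\|_\infty\le K$. Then $E^TE=cI$.

Each row of $ET$ is either a row of $E$ or has $\ell_1$ norm at most one. In the second case it is a convex combination of the rows of $\pm I$. Thus $ET=PE$ with $P$ stochastic. $\square$

**Proof of Proposition 1.** By Lemmas 1 and 2, it suffices to find $M_*$ as in Lemma 1(b), with $\sigma=1$, whose only eigenvalue is $\lambda$.

The form $B(v_i,v_j)=\delta_{ij}-\delta_{i,j+1}$ has a positive definite symmetric part. Since $m$ is even, it is block diagonal in some basis $f_1,\dots,f_m$, with blocks $\left(\begin{smallmatrix}1&\kappa\\-\kappa&1\end{smallmatrix}\right)$, where $\kappa$ depends on the block.

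Adjoin a vector $u$. Declare $u,\ f_1-\sqrt s\,u,\ f_2,\dots,f_m$ orthogonal, with squared lengths $1,p_1,\dots,p_m$. The positive numbers $s,p_i$ are chosen below. Extend $B$ by
$$B(u,u)=1,\qquad B(u,f_i)=0,\qquad B(f_i,u)=2\langle f_i,u\rangle,$$
and define $M_*$ by $\langle x,M_*y\rangle=B(x,y)$. The hypotheses of Lemma 1(b) hold.

On $\operatorname{span}(u,f_1,f_2)$, the characteristic polynomial is proportional to
$$(p_2z-1)\big[(z-1)(p_1z-1)+sz\big]+\kappa^2(z-1).$$
Let $F(z)=(1+\kappa^2)(z/\lambda-1)^3-\kappa^2(z-1)$. Since $F(0)=-1$ and $F(1)>0$, we can write $F=(p_2z-1)h$ with $p_2>1$ and $h(0)=1$. Let $p_1>0$ be the leading coefficient of $h$, and let $s=h(1)>0$. The bracket then equals $h$, so the only root is $\lambda$.

On any other block, the polynomial is proportional to $(p_iz-1)(p_{i+1}z-1)+\kappa^2$. Choose $1/p_i$ and $1/p_{i+1}$ to be the roots of $(1+\kappa^2)(z/\lambda-1)^2-\kappa^2$, which are positive. Again the only root is $\lambda$. $\square$

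## C Proof: Divergence from a Cold Start

**Proof of Theorem 3.** It suffices to find a matrix with spectrum in the disc $|z-\lambda|<\beta$, and a single initial residual from which (2) diverges. Lemma 2 then applies for all $\gamma$ near one, and we take $R$ to be the image of that residual.

*The orbit.* Let $u_0,\dots,u_m$ be orthonormal, and put
$$r_j=\frac{u_0+\epsilon(u_1+\dots+u_j)}{1+j\epsilon^2}.$$
Then $\langle r_i,r_j\rangle=\|r_j\|^2$ for $i\le j$. Hence
$$F_j:=\operatorname{aff}(r_0,\dots,r_j)=\{y:\langle r_i,y\rangle=\|r_i\|^2\text{ for all }i\ge j\},$$
and $r_j$ is the point of least norm in $F_j$.

For odd $m$, take $c=0$ and $\sigma=1-\beta/2$. For even $m$, take $c=1/2$ and a small $\sigma\in(0,1/3)$. Apply Lemma 1 with
$$\rho=1+\sigma\epsilon^2,\qquad x_0=(1-c)r_0+c\,r_m/\rho,\qquad x_j=r_j\quad(1\le j\le m),$$
and write $\hat e_k=Mx_{k-1}$. By (B1), the points $\hat e_0,\dots,\hat e_j$ affinely span $F_j$ for $1\le j\le m$. Also $Mr_0=(\hat e_1-c\hat e_0)/(1-c)\in F_1$. Direct expansion gives
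$$\frac{\langle x_0,r_0\rangle}{\|x_0\|^2}=1+\big(c(1-c)m+c\sigma\big)\epsilon^2+O(\epsilon^4),\qquad\frac{\langle x_0,Mr_0\rangle}{\|x_0\|^2}=1+\frac{\sigma\epsilon^2}{1-c}.\tag{C1}$$
Since $\langle x_0,\hat e_1\rangle/\|x_0\|^2=\rho$, we get $\hat e_1\ne r_0$. Therefore $r_0,\hat e_1,\dots,\hat e_j$ also affinely span $F_j$.

*The spectrum.* By Lemma 1(b), $M\to1\oplus\sigma N$, where $N$ depends only on $m$ and $c$. For $c=0$, the only eigenvalue of $N$ is one. For even $m$, the disc contains zero because $\beta>1/2$. In both cases, $m$ eigenvalues of $M$ lie in the disc, and the last is real and near one.

The matrix with entries $\langle x_i,(I-M)r_j\rangle/\|x_i\|^2$ is upper triangular, because $r_j$ and $Mr_j$ lie in $F_i$ for $j<i$. Its last $m$ diagonal entries equal $1-\rho<0$. By (C1), its first is negative for odd $m$ and positive for even $m$. The bases $(x_i)$ and $(r_j)$ have the same orientation, so $\det(I-M)>0$. The last eigenvalue is thus below one and lies in the disc.

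*The start.* For odd $m$, start from $r_0=x_0$. The successive windows span $F_1,\dots,F_m$, so the later residuals are $\hat e_1,\hat e_2,\dots$, which diverge.

For even $m$, write $\hat e_1=Mr_0+t(r_0-Mr_0)$. Here $t\ne0$ because $x_0\ne r_0$. Let $f=r_0-r_1$, and adjoin a vector $f'$ orthogonal to the whole space with $\|f'\|=\|f\|$. Put $h=-(f+f')/(2t)$ and extend $M$ by $Mh=r_0-Mr_0$. This adds only the eigenvalue zero.

Start from $r_0+h$. The next residual is $r_0$. The point of least norm on the line through these two is $r_0+th$, which $M$ maps to $\hat e_1$. Since $h$ is orthogonal to $r_1,\dots,r_m$, the point of least norm in $F_j+\mathbb Rh$ is still $r_j$. The run again continues with $\hat e_2,\hat e_3,\dots$. $\square$

## D Proof: Divergence on a Set of Positive Measure

We use Moser's small twist theorem [17]; see also [18]. A *loop* is a simple closed curve that goes once around an annulus.

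**Small twist theorem.** *For each compact interval $[r_1,r_2]$ with $r_1<r_2$, there are $\delta>0$ and an integer $\ell$ with the following property. Let $\alpha\in\mathbb R$ and $0<h\le1$, and let*
$$(\psi,r)\mapsto\big(\psi+\alpha+hr+hf_1(\psi,r),\ r+hf_2(\psi,r)\big)$$
*be a smooth injective map on $S^1\times[r_1,r_2]$ with $\|f_1\|_{C^\ell}+\|f_2\|_{C^\ell}<\delta$. If every loop meets its image, then the map has an invariant loop.*

**Proof of Theorem 4.** Since $\beta>3/4$, we can fix $\mu_0\in(1-2\beta,-1/2)$. Put $\xi_0=\sqrt{1-\mu_0}$. For $(\mu,\xi)$ near $(\mu_0,\xi_0)$ and small $\epsilon>0$, consider
$$M=\begin{pmatrix}1+\epsilon^2&\epsilon\xi\\-\epsilon\xi&\mu\end{pmatrix},\qquad D=\det M=\mu+O(\epsilon^2).$$
Error terms below are analytic and uniform on bounded sets, together with their derivatives.

*Step 1: a volume-preserving map.* Write $x_k=s_k(1,\epsilon y_k)$ and
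$$B(b,a)=\langle(1,\epsilon b),M(1,\epsilon a)\rangle=1+\epsilon^2\kappa(b,a),\qquad\kappa(b,a)=1+\xi(a-b)+\mu ab.$$
Let $(a,b,c)=(y_{k-1},y_k,y_{k+1})$. Conditions (B1) are equivalent to
$$s_k=s_{k-1}\frac{B(b,a)}{1+\epsilon^2b^2},\qquad B(c,b)B(b,a)=(1+\epsilon^2b^2)B(c,a).\tag{D1}$$
A $2\times2$ determinant gives $B(c,b)B(b,a)-B(c,a)B(b,b)=\epsilon^2D(c-b)(b-a)$. The second condition therefore reads
$$\Psi(a,b,c):=(1-\mu)b^2-D\,\frac{(c-b)(b-a)}{B(c,a)}=1.$$

Define the analytic map $G(a,b,c)=(b,c,d)$ by
$$\frac{d-c}{B(d,b)}=\frac{b-a}{B(c,a)}+\frac{1-\mu}D\,(b+c).\tag{D2}$$
Multiplying by $D(c-b)$ shows that $\Psi\circ G=\Psi$. Hence a trajectory of $G$ on $\{\Psi=1\}$ defines an orbit of $M$, provided that $y_{k+1}\ne y_k$ for all $k$.

Differentiating (D2) gives $\partial d/\partial a=-B(d,b)^2/B(c,a)^2$. So $G$ preserves the volume with density $B(c,a)^{-2}$, and hence a smooth positive area on $\{\Psi=1\}$.

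*Step 2: normal form.* At $\epsilon=0$, (D2) gives $d=d_0:=(b+c)/\mu-a$. This linear map has eigenvalues $-1,\zeta,\bar\zeta$, where
$$\zeta=e^{\mathrm i\phi},\qquad t:=2\cos\phi=1+1/\mu\in(-1,0).$$
Since $\pi/2<\phi<2\pi/3$, we have $\zeta^j\ne\pm1$ for $1\le j\le4$. Introduce $X\in\mathbb R$ and $Z\in\mathbb C$ by
$$c=X+2\operatorname{Re}Z,\qquad b=-X+2\operatorname{Re}(\bar\zeta Z),\qquad a=X+2\operatorname{Re}(\bar\zeta^2Z).$$
The linear map becomes $(X,Z)\mapsto(-X,\zeta Z)$. Moreover,
$$X=\frac{a-tb+c}{2+t},\qquad\Psi=(2+t)\big(\mu X^2+(1-\mu)|Z|^2\big)+O(\epsilon^2).\tag{D3}$$

Expand $d=d_0+\epsilon^2f+O(\epsilon^4)$. By (D2), $f$ is the sum of a real multiple of $b+c$, a quadratic form, and $\mu f_3$, where
$$f_3=d_0b(d_0-c)-ca(b-a).$$
The resulting corrections to the new $X$ and $Z$ are
$$\frac{\epsilon^2f}{2+t}\qquad\text{and}\qquad\frac{\epsilon^2\zeta f}{(1+\bar\zeta)(\zeta-\bar\zeta)}.$$

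The linear map multiplies $X^iZ^j\bar Z^l$ by $(-1)^i\zeta^{j-l}$. A polynomial change of variables $\mathrm{id}+O(\epsilon^2)$ removes this monomial from the $X$ equation unless the factor is $-1$, and from the $Z$ equation unless it is $\zeta$. This leaves $X,X^3,X|Z|^2$ in the first equation and $Z,X^2Z,|Z|^2Z$ in the second.

The sum $b+c$ contains no $X$, and its $Z$ coefficient is $1+\bar\zeta$. In $f_3$, the $X^3$ and $X|Z|^2$ terms cancel between $d_0^2b$ and $ca^2$, and between $d_0cb$ and $cba$. The other two coefficients of $f_3$ are
$$X^2Z:\quad3\zeta+1+\bar\zeta+3\bar\zeta^2=(1+\bar\zeta)(3t-2),$$
$$|Z|^2Z:\quad\zeta^3+\bar\zeta^4+(1+\bar\zeta)(3-t^2)=(1+\bar\zeta)(t-2)(t^2-2).$$
In the new variables, $G$ is therefore
$$X'=-X+O(\epsilon^4),\qquad Z'=\zeta Z\exp\Big(-\frac{\mathrm i\epsilon^2\Lambda}{2\sin\phi}\Big)+O(\epsilon^4),$$
where $\Lambda=\Lambda_0+\mu(3t-2)X^2+\mu(t-2)(t^2-2)|Z|^2$ and $\Lambda_0$ is a real constant.

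By (D3), the set $\{\Psi=1,\ |X|\le1\}$ is an annulus with coordinates $(\arg Z,X)$. Using $\mu(t-2)=1-\mu$, we find on this annulus
$$\Lambda=\text{const}+\mu t(3-t)X^2+O(\epsilon^2).\tag{D4}$$
The coefficient of $X^2$ is nonzero.

*Step 3: a trapping region.* Put $X_0=\sqrt{(1+t)/(2+t)}$, so that $0<X_0<1$. For a loop $\Gamma$, let $A(\Gamma)$ be the invariant area between $\{X=-1\}$ and $\Gamma$. The map $G$ preserves area and exchanges the two ends of the annulus. So $A(G\Gamma)+A(\Gamma)$ is the same for all loops in $|X|\le X_0$. For loops in $|X|\le X_0/2$, it follows that $A(G^2\Gamma)=A(\Gamma)$, and hence that $G^2\Gamma$ meets $\Gamma$.

By (D4), the small twist theorem applies to $G^2$ on $X_0/4\le X\le X_0/2$, with $h=\epsilon^2$ and $r$ proportional to $X^2$. It gives a $G^2$-invariant loop $\Gamma$ for all small $\epsilon$, uniformly for $(\mu,\xi)$ near $(\mu_0,\xi_0)$. The region $\Omega$ between $\Gamma$ and $G\Gamma$ is invariant under $G$. It contains the band $|X|\le X_0/5$ and lies in the band $|X|\le3X_0/5$.

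*Step 4: growth.* By (D1),
$$\log(s_{k+1}/s_k)=\epsilon^2\big(\kappa(c,b)-c^2\big)+O(\epsilon^4).$$
The monomials of $\kappa(c,b)-c^2$ that are invariant under the linear map sum to
$$1-(1+\mu)X^2-(1-\mu)|Z|^2=X_0^2-X^2+O(\epsilon^2),$$
where we used (D3). Every other monomial has the form $F\circ G-F+O(\epsilon^2)$ with $F$ bounded, so its contribution telescopes. On $\Omega$, for small $\epsilon$, we obtain
$$\log(s_k/s_0)\ge\tfrac12\epsilon^2X_0^2\,k-O(1).$$
Every orbit in $\Omega$ therefore diverges.

*Step 5: the cold start lies in $\Omega$.* Let $e_0=x_0=s_0(1,\epsilon y_0)$ with $s_0>0$, and put $x_{-1}=M^{-1}e_0$. The next mixed residual is orthogonal to $(M-I)x_0$. Thus
$$y_{-1}=\frac{y_0+\xi}\mu+O(\epsilon^2),\qquad y_1=\frac{1+\xi y_0}{\xi+(1-\mu)y_0},$$
and (D1) holds at $k=0$. At $(\epsilon,\mu,\xi,y_0)=(0,\mu_0,\xi_0,1/(\mu_0\xi_0))$, the denominator is $\xi_0t\ne0$, and $y_{-1}-ty_0+y_1=0$. Hence $X=0$ there, and the initial triple lies in $\Omega$ for all nearby parameters with $\epsilon>0$. We restrict to an open box of such parameters with $0<\epsilon<\epsilon_0$ and $\xi^2>1-\mu$.

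Each difference $y_{k+1}-y_k$ is analytic on this box, up to and including $\epsilon=0$. At $\epsilon=0$ it is a nonzero linear form in $y_{-1},y_0,y_1$. These three are linearly independent functions of $y_0$, because $\xi\ne0$ and $\xi^2\ne1-\mu$. So the differences are all nonzero outside a null set, and the cold start diverges for almost every parameter in the box.

*Step 6: stochasticity.* Since $\det(I-M)=\epsilon^2(\xi^2-1+\mu)>0$, the eigenvalue of $M$ near one is below one. Write it as $\lambda+\beta\gamma$ with $\gamma<1$. Let $U$ rotate its eigenvector onto the direction of $\mathbf 1$, and set
$$P=(UMU^T-\lambda I)/(\beta\gamma),\qquad R=Ue_0.$$
Then $P\mathbf 1=\mathbf 1$. As $\epsilon\to0$, $P$ tends to a symmetric matrix with second eigenvalue $(\mu-\lambda)/\beta\in(-1,0)$. Its entries are thus positive for small $\epsilon$.

Finally, $(\epsilon,\mu,\xi,y_0,s_0)$ can be recovered smoothly from $(P,R,\gamma)$ by diagonalizing the symmetric part of $\lambda I+\beta\gamma P$. The change of parameters is therefore a local diffeomorphism, and the divergent chains have positive measure. $\square$
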